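\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\NO}{\mbox{``NO''}}
\newcommand{\YES}{\mbox{``YES''}}
\newcommand{\proc}[2]{\begin{center}\fbox{\fbox{\begin{minipage}{0.88\textwidth}
\underline{#1}\begin{enumerate}\setlength{\itemsep}{0pt}#2\end{enumerate}
\end{minipage}}}\end{center}}

\title{On Learning Graphs in Seven Rounds with Edge-Detecting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the task of identifying a hidden graph with $n$ vertices and an unknown number $m$ of edges, by asking whether chosen sets of vertices contain an edge. Abasi and Bshouty proved that a Las Vegas algorithm can do so with $O(m\log n)$ queries in $O(\log^*n)$ rounds, or with $O(m\log n+\sqrt m(\log^{[r]}n)\log n)$ queries in $O(1)$ rounds, where $\log^{[r]}$ is the logarithm iterated any fixed number $r$ of times.

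We give a short, self-contained proof of one statement that implies both: seven rounds and $O(m\log n)$ queries suffice. This also answers the first open problem of their paper. The proof uses only independence and the union bound. The same lemmas give their general one-, two- and three-round Monte Carlo upper bounds for known $m$.
\end{abstract}

\noindent{\bf Keywords:} Graph Learning, Edge-Detecting Queries, Group Testing, Las Vegas Algorithm.

\section{Introduction}
A learner is given the $n$ vertices of a graph $G=(V,E)$ and has to find its $m$ edges. Its only access to $E$ is the {\it edge-detecting query}, which names a set $Q\subseteq V$ and reveals whether some edge has both endpoints in $Q$. Such queries model pooled experiments, for example testing a mixture of chemicals for a reacting pair. Experiments can run in parallel, so we count rounds as well as queries. A counting argument shows that $\Omega(m\log n)$ queries are necessary when $m\le n^{2-\epsilon}$ for a fixed $\epsilon>0$.

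For unknown $m$, Angluin and Chen~\cite{AC08} gave a five-round Las Vegas algorithm with $O(m\log n+\sqrt m\log^2n)$ expected queries. It estimates a sampling rate at which a random set is often independent, sets aside $O(\sqrt m)$ vertices for which that rate is too high, estimates a separate rate for each of them, and eliminates the non-edges with random queries. The term $\sqrt m\log^2n$ is the price of the estimates. Abasi and Bshouty~\cite[Section~6]{AB19} reduced it by searching for each rate in a tower of growing ranges, one range per round. This gave the two bounds in the abstract. They asked whether $O(1)$ rounds and $O(m\log n)$ queries can be achieved together. We know of no later improvement or simplification, and the recent paper~\cite{T26} still quotes $O(\log^*n)$ rounds.

We keep the plan of Angluin and Chen and simplify it in two places.

First, the tower is unnecessary. To locate a rate up to a constant {\it power}, it is enough to try the rates $16^{-i}$ for $i=1,2,4,8,\ldots$. At this resolution a misleading answer at rate $16^{-i}$ has probability $2^{-\Omega(i)}$, so $O((\log n)/i)$ repetitions already make the error polynomially small. These numbers sum to $O(\log n)$, and so we can afford all the rates in one round. A second round sharpens the estimate.

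Second, we do not estimate degrees. The proof in~\cite{AB19} selects the exceptional vertices by their degrees in an auxiliary graph, compares these with the degrees in $G$, and relates the latter to critical probabilities. We set a vertex aside when at least half of the random sets containing it contain an edge, with ties resolved in its favour. One majority vote, analysed in Lemma~\ref{vote}, then serves for this selection and for all the estimates.

Several ingredients come from earlier work. Part~2 of Lemma~\ref{basic} appears in~\cite{AB19} and is the standard union-of-copies argument for thresholds (cf.~\cite{BT87}). Part~3 of Lemma~\ref{split} adapts~\cite[Lemma~5.4]{AC08}, and Lemma~\ref{find} is a version of the elimination step of~\cite{AC08,AB19}. Random partitions are used in~\cite{AB19} for a different purpose. In group testing, Damaschke and Sheikh Muhammad~\cite{DS10} estimate the number of defectives in one round with constant error probability. Falahatgar et al.~\cite{F16} try doubly exponential rates one after another and then refine the result; see also~\cite{B18}. The step we have not seen before is to try these rates in parallel with geometrically decreasing numbers of repetitions.

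\subsection{Results for Unknown $m$}
The table lists the Las Vegas bounds. Its last row implies both results of~\cite{AB19}.
\begin{center}
\begin{tabular}{l|c|c}
\hline
& Rounds & Queries\\
\hline\hline
\cite{AC08} & $5$ & $O(m\log n+\sqrt m\log^2n)$\\
\cite{AB19}, any fixed $r$ & $O(1)$ & $O(m\log n+\sqrt m(\log^{[r]}n)\log n)$\\
\cite{AB19} & $O(\log^*n)$ & $O(m\log n)$\\
\hline
Theorem~\ref{main} & $7$ & $O(m\log n)$\\
\hline\hline
\end{tabular}
\end{center}

\subsection{Results for Known $m$}
Theorem~\ref{known} derives the following bounds of~\cite{AB19} from the same lemmas. (The four-round Las Vegas bound is already in~\cite{AC08}.) We do not revisit their lower bounds, their deterministic algorithms, or their algorithms for very large $n$.
\begin{center}
\begin{tabular}{c|c|c}
\hline
Monte Carlo rounds & Las Vegas rounds & Queries\\
\hline\hline
$1$ & $2$ & $O(m^2\log n)$\\
$2$ & $3$ & $O(m^{4/3}\log n)$\\
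$3$ & $4$ & $O(m\log n)$\\
\hline\hline
\end{tabular}
\end{center}

\section{Definitions and Preliminary Results}
The target $G=(V,E)$ is a simple graph on $n\ge2$ vertices, and $d_v$ is the degree of $v$. We put $m=\max(|E|,1)$, so that the bounds also cover the empty graph. A query $Q\subseteq V$ is answered \NO{} if $Q$ is an independent set, and \YES{} otherwise. The queries of a {\it round} are all chosen before any of them is answered. A {\it Las Vegas} algorithm outputs $E$ on every execution, while a {\it Monte Carlo} algorithm may err. Our bounds on the number of rounds hold on every execution.

Logarithms are to base $2$. Fix a constant $c\ge2$, let $\ell$ be the least power of two with $\ell\ge(c+2)\log n$, and put
$$\delta=2^{-\ell}\le n^{-c-2}.$$

A {\it $p$-random set} contains each vertex independently with probability $p$. For $S\subseteq V$ with $|S|\le1$ and a $p$-random set $Q$, let
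$$N_S(p)=\Pr[S\cup Q\mbox{ contains no edge}].$$
This function is non-increasing in $p$. We write $v$ for $S=\{v\}$, and define
$$B_\emptyset=\sqrt m,\qquad B_v=\sqrt m+d_v.$$
Note that $1\le B_S\le 2n$.

\begin{lem}\label{basic} Let $|S|\le1$ and $0<p\le1$. Then
\begin{enumerate}
\item $1-N_S(p)\le B_S\,p$.
\item $N_S(jp)\le N_S(p)^j$ for every positive integer $j\le1/p$.
\end{enumerate}
\end{lem}
\begin{proof}
A $p$-random set contains an edge with probability at most $\min(1,mp^2)\le\sqrt m\,p$, and contains a neighbour of $v$ with probability at most $d_vp$. This gives part~1.

Draw $p$-random sets $Q_1,\ldots,Q_j$ independently. Their union $Q$ is $p'$-random for some $p'\le jp$. If $S\cup Q$ contains no edge, then no $S\cup Q_i$ contains one. Hence $N_S(jp)\le N_S(p')\le N_S(p)^j$.
\end{proof}

Call a positive integer $k$ {\it safe for $S$} if $N_S(1/k)\ge1/8$. Any integer larger than a safe one is safe. By part~1, every $k\ge2B_S$ is safe. We test safety as follows, where $i\in\{1,2,4,\ldots,\ell\}$.

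\proc{{\bf Vote}$(S,k,i)$}{
\item Ask $2\ell/i$ queries $S\cup Q$, each with a fresh $1/k$-random set $Q$.
\item Accept if at least half of the answers are \NO. Otherwise reject.}

\begin{lem}\label{vote} The procedure {\bf Vote}$(S,k,i)$ satisfies the following.
\begin{enumerate}
\item If $ik$ is not safe for $S$, it accepts with probability at most $\delta$.
\item If $1-N_S(1/k)\le8^{-i}$, and in particular if $k\ge8^iB_S$, it rejects with probability at most $\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t=\ell/i$. An answer of probability at most $8^{-i}$ occurs at least $t$ times in $2t$ trials with probability at most
$$\binom{2t}{t}8^{-it}\le4^{\ell}\,8^{-\ell}=\delta.$$
For part~1, apply this to \NO, whose probability is $N_S(1/k)\le N_S(1/(ik))^i<8^{-i}$ by Lemma~\ref{basic}. For part~2, apply it to \YES, whose probability is $1-N_S(1/k)$; by Lemma~\ref{basic} this is at most $B_S/k$.
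\end{proof}

We say that a vote {\it errs} if it accepts in case~1 or rejects in case~2.

\section{Seven-Round Learning when $m$ is Unknown}
This section proves the main result.

\begin{theorem}\label{main}
There is a polynomial time, seven-round Las Vegas algorithm that learns any graph without knowing $m$. It asks $O(m\log n)$ queries, both in expectation and with probability $1-O(n^{-c})$.
\end{theorem}

The algorithm is built from three procedures.

\subsection{Finding a Safe Value}

\proc{{\bf Estimate}$(S)$}{
\item (First round.) Run {\bf Vote}$(S,16^i,i)$ for all $i=1,2,4,\ldots,\ell$.\\
Let $a$ be the least $i$ whose vote accepts, or $\ell$ if there is none. Put $K=a\cdot16^a$.
\item (Second round.) Run {\bf Vote}$(S,k,1)$ for all $k=1,2,4,\ldots,K$.\\
Output the least $k$ whose vote accepts, or $K$ if there is none.}

\begin{lem}\label{est}
With probability $1-O(\ell\delta)$, {\bf Estimate}$(S)$ asks $O(\ell\log(2B_S))$ queries and outputs a value that is safe for $S$ and at most $16B_S$.
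\end{lem}
\begin{proof}
The number $K$ is a power of two with $\log K\le5a\le5\ell$. So there are $O(\ell)$ votes, and with probability $1-O(\ell\delta)$ none of them errs. Assume this.

The first round asks $2\ell(1+\frac12+\frac14+\cdots+\frac1\ell)<4\ell$ queries. Let $i$ be the least member of $\{1,2,4,\ldots,\ell\}$ with $2^i\ge B_S$. It exists because $B_S\le2n\le2^\ell$, and minimality gives $i\le2\log(2B_S)$. Since $16^i\ge8^iB_S$, the vote for $i$ accepts. Hence $a\le i$ and the vote for $a$ accepts, so $K=a\cdot16^a$ is safe.

The second round asks $2\ell(1+\log K)=O(\ell\log(2B_S))$ queries. Its output is $K$ or an accepted $k$, and is safe in either case. Let $k^*$ be the power of two in $[8B_S,16B_S)$. If $K<k^*$, the output is less than $k^*$. Otherwise the vote for $k^*$ is run and accepts, so the output is at most $k^*$.
\end{proof}

\subsection{Setting Aside a Few Vertices}
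A value that is safe for $\emptyset$ need not be safe for every vertex, as the centre of a large star shows. Random colourings let us vote on all $n$ vertices at the cost of $k$ votes.

\proc{{\bf Split}$(k)$}{
\item Draw $2\ell$ colourings $V\to\{1,\ldots,k\}$ uniformly and independently. Query every colour class of every colouring.
\item Output the set $W$ of vertices that lie in more than $\ell$ classes answered \YES.}

\begin{lem}\label{split}
{\bf Split}$(k)$ asks $2k\ell$ queries in one round. With probability at least $1-n\delta$, all of the following hold.
\begin{enumerate}
\item $k$ is safe for every $v\notin W$.
\item $1-N_w(1/k)>1/8$ for every $w\in W$.
\item If $k=64k_0$, where $k_0$ is safe for $\emptyset$, then $|W|<k$.
\end{enumerate}
\end{lem}
\begin{proof}
In a random colouring, the class of $v$ is distributed as $\{v\}\cup Q$ for a $1/k$-random set $Q$. So the $2\ell$ classes containing $v$ form a run of {\bf Vote}$(v,k,1)$, which rejects exactly when $v\in W$. With probability at least $1-n\delta$ none of these $n$ votes errs, and then parts~1 and~2 hold.

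For part~3, fix any set $W$ satisfying part~2 and suppose that $|W|\ge k$. Draw $1/k$-random sets $Q$ and $Q'$ independently. With probability at least $1-(1-1/k)^k\ge1-1/e$, the set $Q'$ contains some $w\in W$. Given such a $Q'$, the set $Q'\cup Q\supseteq\{w\}\cup Q$ contains an edge with probability more than $1/8$. Since $Q'\cup Q$ is $p$-random for some $p\le2/k$,
$$N_\emptyset(2/k)\le1-\frac{1-1/e}{8}<0.93.$$
Lemma~\ref{basic} now gives $N_\emptyset(1/k_0)\le N_\emptyset(2/k)^{32}<0.93^{32}<1/8$, contradicting the safety of $k_0$.
\end{proof}

\subsection{Eliminating the Non-Edges}

\proc{{\bf Eliminate}$(k,W,(k_w)_{w\in W})$}{
\item Ask $96k^2\ell$ queries $Q$, each a fresh $1/(4k)$-random set.
\item In the same round, for every $w\in W$, ask $24k_w\ell$ queries $\{w\}\cup Q$, each with a fresh $1/(4k_w)$-random set $Q$.
\item Output the set $H$ of pairs that lie in none of these queries answered \NO.}

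\begin{lem}\label{find}
The output always satisfies $E\subseteq H$. If $k$ is safe for every $v\notin W$, and $k_w$ is safe for $w$ whenever $w\in W$, then $H=E$ with probability at least $1-n^2\delta$.
\end{lem}
\begin{proof}
A query answered \NO{} contains no edge, so $E\subseteq H$.

Put $k_v=k$ for $v\notin W$. Take a non-edge $\{u,v\}$, named so that $k_u\ge k_v$. Then $k_u$ is safe for both $u$ and $v$. Let $p=1/(4k_u)$ and let $Q$ be $p$-random. By Lemma~\ref{basic}, both $N_u(p)$ and $N_v(p)$ are at least $8^{-1/4}>7/12$. Since $\{u,v\}\notin E$, an edge inside $\{u,v\}\cup Q$ lies inside $\{u\}\cup Q$ or inside $\{v\}\cup Q$. Therefore
$$\Pr[\{u,v\}\cup Q\mbox{ contains no edge}]\ge N_u(p)+N_v(p)-1\ge\frac16.$$
This event is independent of whether $u$ and $v$ belong to $Q$.

If $u\notin W$, each query of step~1 thus eliminates $\{u,v\}$ with probability at least $p^2/6=1/(96k^2)$. If $u\in W$, each query made for $u$ in step~2 eliminates it with probability at least $p/6=1/(24k_u)$. In both cases the pair survives with probability at most $e^{-\ell}\le\delta$. A union bound over the pairs completes the proof.
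\end{proof}

\subsection{The Algorithm}

\proc{{\bf Learn}}{
\item (Rounds 1--2.) $k_0\gets{\bf Estimate}(\emptyset)$ and $k\gets64k_0$.
\item (Round 3.) $W\gets{\bf Split}(k)$.
\item (Rounds 4--5.) $k_w\gets{\bf Estimate}(w)$ for all $w\in W$, in parallel.
\item (Round 6.) $H\gets{\bf Eliminate}(k,W,(k_w)_{w\in W})$.
\item (Round 7.) Query each pair in $H$, and output the pairs answered \YES.}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $E\subseteq H$ always holds, the output is always $E$.

Every call uses fresh randomness, so Lemmas~\ref{est}--\ref{find} apply conditionally on the earlier rounds. There are at most $n+1$ calls to {\bf Estimate}. Hence all their conclusions hold except with probability $O(n\ell\delta+n^2\delta)=O(n^{-c})$. When they hold, $|W|<k\le1024\sqrt m$, and so
$$\sum_{w\in W}B_w\le|W|\sqrt m+2m=O(m).$$
Steps~1 and~2 then ask $O(\ell\sqrt m)$ queries. Step~3 asks $O(\ell\sum_{w\in W}\log(2B_w))=O(\ell m)$. Step~4 asks $O(\ell k^2+\ell\sum_{w\in W}B_w)=O(\ell m)$, because $k_w\le16B_w$. Step~5 asks at most $m$, because $H=E$. Thus the total number $T$ of queries is $O(m\log n)$ with probability $1-O(n^{-c})$.

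To bound the expectation we add one rule. If the next round would bring the total above $n^2$ queries, the algorithm instead queries all $\binom n2$ pairs in that round, outputs the edges and stops. It remains correct, uses at most seven rounds, and asks at most $2\min(T,n^2)$ queries. Since $c\ge2$, the expected number of queries is at most
$$O(m\log n)+2n^2\cdot O(n^{-c})=O(m\log n).$$
Finally, there are always $O(n^2)$ queries, and every sampling probability has the form $2^{-j}$ with $j=O(\log n)$. So the running time is polynomial.
\end{proof}

\section{One, Two and Three Rounds when $m$ is Known}
Suppose now that the learner is given an integer $m$ with $\max(|E|,1)\le m\le n^2$. The proofs above use nothing else about $m$. Knowing it lets us replace estimates by values that are safe in advance: $\lceil2\sqrt m\rceil\ge2B_\emptyset$ is safe for $\emptyset$, and $4m\ge2B_v$ is safe for every vertex $v$.

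\begin{theorem}[Abasi and Bshouty]\label{known}
When $m$ is known, there are Monte Carlo algorithms with error probability $O(n^{-c})$ that ask $O(m^2\log n)$ queries in one round, $O(m^{4/3}\log n)$ queries in two rounds, and $O(m\log n)$ queries in three rounds. With one more round, each becomes a Las Vegas algorithm with the same bound in expectation.
\end{theorem}
\begin{proof}
Each Monte Carlo algorithm outputs the set $H$ computed by {\bf Eliminate}.

{\it One round.} Run {\bf Eliminate} with $k=4m$ and $W=\emptyset$.

{\it Two rounds.} Run {\bf Split} with $k=\lceil16m^{2/3}\rceil$, and then {\bf Eliminate} with $k_w=4m$ for all $w\in W$. By part~2 of Lemma~\ref{split} and part~1 of Lemma~\ref{basic}, every $w\in W$ has $B_w>k/8\ge2m^{2/3}$, and hence $d_w>m^{2/3}$. So $|W|\le2m^{1/3}$, and the cost is $O(\ell(k^2+|W|m))=O(m^{4/3}\log n)$.

{\it Three rounds.} Run steps 2--4 of {\bf Learn} with $k=64\lceil2\sqrt m\rceil$. In each call to {\bf Estimate}, skip the first round and let $K$ be the least power of two with $K\ge4m$. The guarantee on the output in Lemma~\ref{est} still holds, since it needs only that $K$ is a safe power of two. These calls ask $O(|W|\ell\log(2m))=O(\ell m)$ queries, and the other steps are counted as before.

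In each case, with probability $1-O(n^{-c})$, we have $H=E$ and the stated query bound holds. The Monte Carlo algorithm halts if it is about to exceed that bound. The Las Vegas algorithm instead uses the $n^2$ rule from the proof of Theorem~\ref{main}, and ends with step~5 of {\bf Learn}.
\end{proof}

\section{Open Problems}
We close with two questions about the exact number of rounds.
\begin{enumerate}
\item For unknown $m$, what is the least number of rounds of a Las Vegas algorithm with $O(m\log n)$ expected queries? We have not tried to optimize the number seven.
\item For known $m$, can a two-round Monte Carlo algorithm achieve $O(m\log n)$ queries for all $n$ and $m$? The two-round complexity was also left open in~\cite{AB19}.
\end{enumerate}

\end{document}
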